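\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\wt}{\operatorname{wt}}

\title{Beyond Chebotarëv's minors: genericity and higher uncertainty principles for matrices and graphs with large Galois group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
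\maketitle

\begin{abstract}
Emmrich showed that the eigenvector matrix of an $n\times n$ matrix has no vanishing minor if the Galois group of the characteristic polynomial contains $A_n$. We prove two theorems under the same hypothesis. First, for random integer matrices and adjacency matrices of dense random graphs, any $o(n)$ eigenpairs behave like indeterminates. With high probability they satisfy none of $e^{o(n)}$ prescribed rational polynomial equations of bounded degree. The equations are homogeneous in each eigenvector and, in the symmetric case, each involves at most half of the coordinates. Second, for every matrix over any field, $k+1$ distinct signals that agree on $m$ vertices have at least $k(m-k-1)$ nonzero Fourier coefficients in total. Hence any $(1+1/k)s+k+2$ samples determine an $s$-sparse signal up to $k$ possibilities. The factor $1+1/k$ is optimal, and the statement is false for Fourier matrices of prime order. The Galois hypothesis is known with high probability for bounded i.i.d.\ entries, under the extended Riemann hypothesis and for some distributions unconditionally. We verify its analogue for the Laplacian of every connected graph with generic weights.
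\end{abstract}

\section{Introduction}

The sharp uncertainty principle on $\Z/p\Z$ rests on the following classical fact, see \cite{SL,Tao}.

\begin{theorem}[Chebotarëv]\label{cheb}
For a prime $p$, every square submatrix of $(e^{2\pi i ab/p})_{a,b\in\Z/p\Z}$ is invertible.
\end{theorem}

Emmrich \cite{Emmrich} found a large supply of matrices with this property. Let $\M\in\K^{n\times n}$ have characteristic polynomial $\varphi_\M$ and eigenvector matrix $\bU$, and call $\hat f=\bU^{-1}f$ the Fourier transform of a signal $f$. If $\Gal(\varphi_\M)\ge A_n$, then no minor of $\bU$ is zero. Consequently a signal that is \emph{$s$-sparse}, meaning $\|\hat f\|_0\le s$, is determined by its values at any $2s$ vertices \cite{EJK}.

In this respect $\bU$ is as good as a matrix of indeterminates. Minors, however, govern only the simplest recovery problem. Recovery from fewer than $2s$ samples, from samples taken at different times, or from absolute values depends on other polynomials in the eigenvalues and eigenvectors. We ask how far the likeness to a generic matrix goes.

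Fix a probability measure $\mu$ on $\Z$ that is not a point mass. In the \emph{general model} the off-diagonal entries of $\M$ are independent with law $\mu$. In the \emph{symmetric model} $\M=\M^T$ and the entries above the diagonal are independent with law $\mu$. In both models the diagonal is any integer random vector independent of the other entries. This includes the adjacency matrices of directed and undirected Erdős--Rényi graphs with fixed edge probability in $(0,1)$.

Let $x_1,\dots,x_N$ be variables and let $y_1,\dots,y_N$ be vectors of $n$ variables each. A nonzero polynomial $F\in\Q[x_1,y_1,\dots,x_N,y_N]$ has \emph{type $(N,D)$} if it has degree at most $D$ in each $x_i$ and is homogeneous of degree at most $D$ in each $y_i$. In the symmetric model we also require that $F$ involves only the coordinates $y_i(v)$ with $v$ in a set $I_F$ of size at most $n/2$. Some such restriction is forced by the orthogonality of the eigenvectors. There is no condition on the size of the coefficients.

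\begin{theorem}\label{generic}
Let $N,D\ge1$ and let $\mathcal F$ be a nonempty set of polynomials of type $(N,D)$, all depending on $n$ but not on $\M$, such that
\[
N\log(2D)+\log|\mathcal F|=o(n).
\]
In either model the following hold with high probability, that is, with probability $1-o(1)$.
\begin{enumerate}
\item There are eigenpairs $(\lambda_1,u_1),\dots,(\lambda_N,u_N)$ of $\M$ with distinct eigenvalues such that
$F(\lambda_1,u_1,\dots,\lambda_N,u_N)\neq0$ for all $F\in\mathcal F$.
\item If $\Gal(\varphi_\M)$ is $N$-transitive, in particular if $\Gal(\varphi_\M)\ge A_n$, then this is true for every choice of $N$ eigenpairs with distinct eigenvalues.
\end{enumerate}
\end{theorem}

This is a Schwartz--Zippel lemma for eigenpairs. Its range has the right order, since $o(n)$ cannot be replaced by $O(n)$ (Example \ref{exrange}). It transfers rank statements about generic matrices to $\bU$, simultaneously for all sampling sets of size $o(n)$. Our main instance is the following hierarchy of uncertainty principles. Its case $k=1$ says that the minors of size $m$ are nonzero.

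\begin{corollary}\label{exact}
Let $k_n\ge 1$ and $1\le m_n\le n$ satisfy $k_nm_n\log(2k_nn/m_n)=o(n)$, for example $k_n$ constant and $m_n=o(n)$. In either model the following holds with high probability. If $\Gal(\varphi_\M)\ge A_n$, then for all $1\le k\le k_n$, all $1\le m\le m_n$ and all distinct $f_0,\dots,f_k\in\C^n$,
\begin{enumerate}
\item if the $f_i$ agree on a set of $m$ vertices, then $\sum_{i=0}^k\|\hat f_i\|_0\ge km+1$;
\item if the $\hat f_i$ agree on a set of $m$ frequencies, then $\sum_{i=0}^k\|f_i\|_0\ge km+1$.
\end{enumerate}
Both bounds are attained.
\end{corollary}

Our second main result shows that, up to an additive term depending only on $k$, the first of these inequalities needs no randomness and no bound on $m$.

\begin{theorem}\label{higher}
Let $\K$ be any field and let $\M\in\K^{n\times n}$ satisfy $\Gal(\varphi_\M)\ge A_n$. Suppose that distinct signals $f_0,\dots,f_k$ agree on a set of $m$ vertices or, more generally, under $m$ independent linear forms with coefficients in $\K$. Then
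\[
\sum_{i=0}^k\|\hat f_i\|_0\ge k(m-k-1).
\]
In particular, if $m>(1+1/k)s+k+1$, then at most $k$ signals that are $s$-sparse take given values on $m$ given vertices.
\end{theorem}

Thus the number of samples can be nearly halved if a short list of answers is acceptable. For instance, any $s+2\sqrt s+2$ or more samples leave at most $\lceil\sqrt s\,\rceil$ candidates. This is not a consequence of nonvanishing minors. For the Fourier matrix of prime order $p\equiv1\pmod{s-1}$, there are $2s-2$ samples that leave $(p-1)/(s-1)$ candidates (Example \ref{exfourier}). A large Galois group therefore gives strictly more than Chebotarëv's property.

The Galois hypothesis is the one used in \cite{Emmrich}. Suppose that all $n^2$ entries are independent with a finitely supported law $\mu$. Eberhard \cite[Theorems 1.2 and 1.3]{Eberhard} proved that $\Gal(\varphi_\M)\ge A_n$ with high probability, assuming either the extended Riemann hypothesis (ERH) or that $\mu$ is uniform modulo a product of four distinct primes. So for entries uniform on $\{1,\dots,210\}$ all the conclusions above hold unconditionally with high probability. For symmetric matrices with uniform $\pm1$ entries, irreducibility with high probability is known under ERH \cite{FJSS}, which suffices for $N=1$. We do not prove $\Gal(\varphi_\M)\ge A_n$ in the symmetric model, where it remains a hypothesis. We do prove its analogue for the Laplacian of every connected graph with generic edge weights.

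In coding theory the inequality in Corollary \ref{exact} says that a code attains the generalized Singleton bound \cite{ST,Roth}. Brakensiek, Gopi and Makam \cite{BGM} proved it for generic matrices and generic Reed--Solomon codes, and \cite{BDG} treats codes whose columns are generic points of a variety. These results concern independently chosen columns, whereas here one column determines all the others. The use of the Galois group to carry a relation from one set of eigenvectors to all others is taken from \cite{Emmrich}. The proof of Theorem \ref{higher} adapts to a finite Galois orbit the stationarity argument of Ådlandsvik, Nenashev, and Blomenhofer and Casarotti, see \cite[Lemma 3.2 and Remark 3.3]{BC}. The proof of Theorem \ref{generic} uses Wood's Fourier approach to moments of random matrices \cite{Wood}. Related computations for invariant subspaces of logarithmic dimension appear in \cite{Shen,Xiang}. We need dimension proportional to $n$ and give a full proof.

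\textbf{Outline.} Section 2 fixes notation. Section 3 proves a rank formula for matrices with large Galois group and deduces Theorem \ref{higher}. Section 4 proves Theorem \ref{generic}, and Section 5 contains the applications to sampling. Section 6 treats Laplacian matrices and closes with examples that mark the limits of the results.

\section{Background}

Whenever we make an assumption on $\Gal(\varphi_\M)$, it is understood that $\varphi_\M$ has $n$ distinct roots $\lambda_1,\dots,\lambda_n$. Let $\Omega$ be the splitting field and let $G=\Gal(\Omega/\K)$ act on $[n]$ by $g(\lambda_j)=\lambda_{g(j)}$. We scale the columns $u_j$ of $\bU$ so that their first nonzero entry is $1$. Then $g(u_j)=u_{g(j)}$. None of our results depends on this scaling. Signals may take values in any field containing $\Omega$. We call the row indices of $\bU$ \emph{vertices} and its column indices \emph{frequencies}, and $\|f\|_0$ is the size of the support of $f$. A subspace of $\Omega^r$ is \emph{rational} if it has a basis in $\K^r$. Rational subspaces are stable under $G$.

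We use two standard facts. By the Schwartz--Zippel lemma, a nonzero polynomial of total degree $\delta$ in $a$ variables has at most $\delta q^{a-1}$ zeros in $\F_q^a$. By Witt's theorem, for odd $p$ two matrices $Z,Z'\in\F_p^{n\times d}$ of rank $d$ with $Z^TZ=Z'^TZ'$ lie in the same orbit of the orthogonal group $O_n(\F_p)$.

The following result is needed only for Corollary \ref{exact}. It is \cite[Theorem 1.12]{BGM} applied to a generic matrix.

\begin{theorem}[\cite{BGM}]\label{bgm}
Let $m<n$ and let $H\in\C^{m\times n}$ have algebraically independent entries. If $c_0,\dots,c_k\in\C^n$ are distinct, $k\ge1$, and $Hc_0=\dots=Hc_k$, then $\sum_i\|c_i\|_0\ge km+1$.
\end{theorem}

\section{Ranks and Galois groups}

In this section $n\ge3$ and $G\ge A_n$. To compare several signals we work with matrices $f\in\Omega^{n\times r}$, whose columns we call channels. The transform $\hat f=\bU^{-1}f$ has rows $\hat f(j)\in\Omega^r$. Fix a rational subspace $V\subseteq\Omega^{n\times r}$. For a tuple $B=(B_1,\dots,B_n)$ of subspaces of $\Omega^r$ put
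\[
R(B)=\{f\in V:\hat f(j)\in B_j\text{ for all }j\}.
\]
We call $B$ a \emph{pattern} if all $B_j$ are rational. We call a tuple $X$ a \emph{conjugate family} if $g(X_j)=X_{g(j)}$ for all $g\in G$ and all $j$. Its members then have a common dimension, denoted by $\dim X$. Put
\[
e(X,B)=\dim R(X)-\sum_{j=1}^n\dim X_j/(X_j\cap B_j).
\]
Counting equations inside $R(X)$ gives $\dim R(B)\ge e(X,B)$. The next theorem says that, up to an error independent of $n$, this is the only reason for solutions to exist.

\begin{theorem}\label{rank}
For every pattern $B$,
\[
\max_Xe(X,B)\le\dim R(B)\le\max_Xe(X,B)+r(r+2),
\]
where $X$ runs over the conjugate families. Moreover, if $R(B)\ne0$, then there is a conjugate family $X$ of some dimension $x\ge1$ with $R(B)\subseteq R(X)$ and $e(X,B)\ge-x(x+1)$.
\end{theorem}

\begin{proof}
The zero family has $e(X,B)=0$, so we may assume $R(B)\neq0$. Call a position $j$ of a pattern $A$ \emph{free} if $A_j=\Omega^r$, and let $A^i$ be the pattern obtained from $A$ by making position $i$ free. For a free position $j$ put
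\[
X_j(A)=\{\hat f(j):f\in R(A)\}.
\]
Applying $g\in G$ to $f=\sum_ju_j\hat f(j)$ shows that the transform of $g(f)$ has the row $g(\hat f(j))$ at position $g(j)$. Define $gA$ by $(gA)_{g(j)}=A_j$. Since $V$ and the $A_j$ are rational,
\begin{equation}\label{equiv}
g(X_j(A))=X_{g(j)}(gA).
\end{equation}
Suppose that $A$ has at least three free positions, that $A'$ is a rearrangement of $A$, and that $j$ and $j'$ are free in $A$ and $A'$ respectively. Some permutation takes $A$ to $A'$ and $j$ to $j'$. We can make it even by composing with a transposition of two other free positions. By \eqref{equiv}, the number $x(A)=\dim X_j(A)$ is therefore independent of $j$ and invariant under rearrangement.

Choose a position at which the transform of some element of $R(B)$ is nonzero. Make this position and two others free, so that the resulting pattern $A$ has $x(A)\ge1$. As long as making one more position free increases $x(A)$, do so. We arrive at a pattern $B^*$ that differs from $B$ in at most $x+2$ positions, where $x=x(B^*)$. Let $\mathcal A$ be the set of rearrangements of $B^*$. By construction,
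\begin{equation}\label{stationary}
x(A^i)=x(A)=x\qquad\text{for all }A\in\mathcal A,\ i\in[n].
\end{equation}
If $b$ is free in $A$, write $A^{i,b}$ for the pattern with the entries at $i$ and $b$ exchanged. Both $A$ and $A^{i,b}$ are contained in $A^i$, position by position.

We first show that $X_j(A)$ is the same for all $A\in\mathcal A$ in which $j$ is free. If $i,b\ne j$, then $X_j(A)$ and $X_j(A^{i,b})$ are subspaces of $X_j(A^i)$. All three have dimension $x$ by \eqref{stationary}, so they are equal. An exchange of two nonfree entries is a composition of three exchanges with a free position other than $j$. This proves the assertion. Call the common space $X_j$. By \eqref{equiv}, $X=(X_j)$ is a conjugate family of dimension $x$.

Next we show that
\begin{equation}\label{contained}
R(A)\subseteq R(X)\qquad\text{for all }A\in\mathcal A.
\end{equation}
Let $i\in[n]$ and let $b\ne i$ be free in $A$. Then $X_i=X_i(A^{i,b})\subseteq X_i(A^i)$, with equality by \eqref{stationary}. So every $f\in R(A)\subseteq R(A^i)$ has $\hat f(i)\in X_i$.

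Finally, consider the map
\[
R(X)\longrightarrow\bigoplus_{i=1}^nX_i/(X_i\cap B^*_i),\qquad f\longmapsto(\hat f(i))_i .
\]
Its kernel is $R(B^*)$ by \eqref{contained}. To see that it is onto, let $i$ be a nonfree and $b$ a free position of $B^*$, and let $\xi\in X_i$. There is $f\in R((B^*)^{i,b})$ with $\hat f(i)=\xi$. This $f$ lies in $R(X)$ by \eqref{contained}, and $\hat f(j)\in B_j^*$ for all $j\ne i$. Hence
\[
\dim R(B^*)=e(X,B^*)\le e(X,B)+x(x+2).
\]
Since $R(B)\subseteq R(B^*)\subseteq R(X)$ and $\dim R(B^*)\ge x$, all assertions follow.
\end{proof}

In the next proof, the weight function and the passage to a minimal subset come from the literature on list decoding \cite{ST,GLSTW}.

\begin{proof}[Proof of Theorem \ref{higher}]
We may assume $k\ge1$ and $m>k+1$, so that $n\ge3$. Let $S_i$ be the support of $\hat f_i$ and let $m'=\frac1k\sum_i|S_i|$. For nonempty $J\subseteq\{0,\dots,k\}$ put
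\[
\wt(J)=\sum_{i\in J}|S_i|-\Big|\bigcap_{i\in J}S_i\Big|.
\]
Choose a minimal $J$ with $|J|\ge2$ and $\wt(J)\le(|J|-1)m'$. It exists because the full set qualifies. After renumbering, $J=\{0,\dots,r\}$. Every nonempty proper subset $P\subset J$ satisfies $\wt(P)\ge(|P|-1)m'$.

Let $V\subseteq\Omega^{n\times r}$ consist of the matrices whose channels are annihilated by the $m$ linear forms. Put $E_j=\{i\in J:j\notin S_i\}$. With the convention $b_0=0$, define
\[
B_j=\{(b_1,\dots,b_r)\in\Omega^r:b_i=b_{i'}\text{ for all }i,i'\in E_j\}.
\]
The matrix $(f_1-f_0,\dots,f_r-f_0)$ is a nonzero solution, over an extension of $\Omega$, of the linear system defining $R(B)$. So $R(B)\ne0$. Let $X$ and $x$ be given by the last part of Theorem \ref{rank}.

There are $x$ coordinates onto which $X_1$ projects injectively. By conjugation the same coordinates work for every $X_j$. An element of $R(X)$ is therefore determined by $x$ of its channels, and
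\begin{equation}\label{upper}
\dim R(X)\le(n-m)x.
\end{equation}

Since $B_j$ is rational and $G$ is transitive, $\dim X_j/(X_j\cap B_j)=\dim X_1/(X_1\cap B_j)$. Regard the coordinate functions $b_0=0,b_1,\dots,b_r$ as points of the dual space $X_1^*$, which they span. For $E_j\neq\emptyset$, the last dimension is that of the affine hull of $\{b_i:i\in E_j\}$. Choose a complete flag $0=Y_0\subset\dots\subset Y_x=X_1^*$ of subspaces spanned by some of the $b_i$. With $Y_{-1}=\emptyset$, the sets $P_t=\{i:b_i\in Y_t\setminus Y_{t-1}\}$ partition $J$ into $x+1\ge2$ nonempty parts. Points from different parts are affinely independent. If $E_j$ meets $a_j$ parts, we obtain
\begin{align*}
\sum_j\dim X_j/(X_j\cap B_j)&\ge\sum_{j:E_j\ne\emptyset}(a_j-1)
=\sum_{t=0}^x\Big(n-\Big|\bigcap_{i\in P_t}S_i\Big|\Big)-\Big(n-\Big|\bigcap_{i\in J}S_i\Big|\Big)\\
&=nx+\sum_{t=0}^x\wt(P_t)-\wt(J)\ge nx+(r-x)m'-rm'=(n-m')x.
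\end{align*}
Together with \eqref{upper} this gives $-x(x+1)\le e(X,B)\le(m'-m)x$. Hence $m'\ge m-x-1\ge m-k-1$, which is the inequality. If all $f_i$ are $s$-sparse, then $m'\le(1+1/k)s$, and the last assertion follows.
\end{proof}

\section{Eigenvectors of random matrices}

The idea behind Theorem \ref{generic} is as follows. Modulo a fixed prime $p$, the matrix $\M$ has an eigenvalue $\lambda$ of large degree over $\F_p$, with an equidistributed eigenvector $z$. Frobenius turns $(\lambda,z)$ into many further eigenpairs by raising all coordinates to powers of $p$. Inserting suitably spaced ones into $F$ is exactly Kronecker's substitution, which never makes a polynomial vanish identically. So one random eigenpair does the work of $N$ independent ones.

Fix an odd prime $p$ modulo which $\mu$ is not a point mass, and a nontrivial additive character $\psi$ of $\F_p$. There is $\theta\in(0,1)$ with $|\E\,\psi(a\zeta)|\le\theta$ for $\zeta\sim\mu$ and all $a\in\F_p^\times$. Constants may depend on $p$ and $\theta$, and $n$ is large.

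In the general model let $\mathcal M=\F_p^{n\times n}$, let $w(S)$ be the number of nonzero off-diagonal entries of $S\in\mathcal M$, and put $\tau(\rho)=\rho$. In the symmetric model let $\mathcal M$ be the space of symmetric matrices, let $w(S)$ count the nonzero entries above the diagonal, and put $\tau(\rho)=\lceil\rho/2\rceil$. The pairing $\langle S,A\rangle=\operatorname{tr}(S^TA)$ is nondegenerate on $\mathcal M$. The reduction $\overline\M$ of $\M$ satisfies
\begin{equation}\label{decay}
|\E\,\psi(\langle S,\overline\M\rangle)|\le\theta^{w(S)}\qquad(S\in\mathcal M).
\end{equation}
For $T\in\F_p^{d\times d}$ and $Z\in\F_p^{n\times d}$ of rank $d$, let $\nu_T(Z)$ be the probability that $AZ=ZT$ for a uniformly random $A\in\mathcal M$. Sums over $Z$ run over the matrices of rank $d$. We first study the uniform model.

\begin{lemma}\label{gram}
Let $d\le n/10$ and $n/2\le n'\le n$, and let $Q\in\F_p^{d\times d}$ be symmetric. The number of $Z\in\F_p^{n'\times d}$ with $Z^TZ=Q$ is $(1+O(p^{-n/20}))p^{n'd-d(d+1)/2}$. The same holds if only matrices of rank $d$ are counted.
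\end{lemma}

\begin{proof}
Expand the condition in characters indexed by symmetric $d\times d$ matrices $A$. If $A$ has rank $\rho$, then the mean of $\psi(\operatorname{tr}(AZ^TZ))$ is a product of $n'$ normalized Gauss sums and has modulus $p^{-\rho n'/2}$. There are at most $p^{2\rho d}$ such $A$. The relative error is thus at most $\sum_{\rho\ge1}p^{\rho(2d-n'/2)}=O(p^{-n/20})$.

A matrix $Z$ with a given nonzero kernel vector is determined by its restriction to a complement of that vector. By the first part, at most $2p^dp^{n'(d-1)-d(d-1)/2}$ solutions have rank less than $d$. This is a fraction $O(p^{2d-n'})$ of the total.
\end{proof}

\begin{lemma}\label{uniform}
Let $d\le n/10$ and let $T$ be diagonalizable over $\overline\F_p$, with eigenvalue multiplicities $m_1,m_2,\dots$. Put $\gamma=0$ in the general model and $\gamma=\sum_i\binom{m_i}2$ in the symmetric model. Then
\[
\sum_Z\nu_T(Z)=(1+O(p^{-n/20}))p^\gamma.
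\]
Let $I\subseteq[n]$, with $|I|\le n/2$ in the symmetric model. The matrices $Z$ with prescribed rows in $I$ contribute at most $2p^{\gamma-d|I|}$ to this sum.
\end{lemma}

\begin{proof}
In the general model $\nu_T(Z)=p^{-nd}$, and both claims are clear. In the symmetric model the kernel of $A\mapsto AZ$ has dimension $\binom{n-d+1}2$, so the image has dimension $nd-\binom d2$. The image lies in the space of $Y$ for which $Z^TY$ is symmetric, and this space has the same dimension. Hence $\nu_T(Z)=p^{-nd+\binom d2}$ if $Z^TZT$ is symmetric, and $\nu_T(Z)=0$ otherwise. For symmetric $Q$, the matrix $QT$ is symmetric exactly when different eigenspaces of $T$ are orthogonal for $Q$. These $Q$ form a space of dimension $\sum_i\binom{m_i+1}2=d+\gamma$. For each of them apply Lemma \ref{gram}, to all rows for the first claim and to the rows outside $I$ for the second.
\end{proof}

To compare $\overline\M$ with the uniform model we need a weighted count of matrices with few nonzero entries.

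\begin{lemma}\label{sparse}
There are $\varepsilon,\eta>0$ such that for all $\rho\ge1$, the sum of $\theta^{w(S)}$ over the $S\in\mathcal M$ of rank $\rho$ with at most $\varepsilon^2n^2/2$ nonzero entries is at most $p^{(1-\eta)\tau(\rho)n}$.
\end{lemma}

\begin{proof}
Put $\kappa=1+(p-1)\theta<p$, so that $\sum_{y\in\F_p^n}\theta^{\|y\|_0}=\kappa^n$. At most $p^{\beta n}$ vectors in $\F_p^n$ have support of size at most $\varepsilon n$, where $\beta=\beta(\varepsilon)\ge\varepsilon$ tends to $0$ with $\varepsilon$.

Given $S$, let $H$ be the set of indices whose row or column has more than $\varepsilon n$ nonzero entries, and let $J$ be its complement. Then $|H|\le\varepsilon n$, so there are at most $p^{\beta n}$ choices for $H$. The block $S_{J,J}$ has some rank $a\le\rho$ and is determined by the $a$ rows and $a$ columns through an invertible submatrix of size $a$. This leaves at most $(\rho+1)(np^{\beta n})^{2\rho}$ choices for it. The block $S_{H,H}$ has rank at most $\rho$, which leaves at most $p^{2\rho\varepsilon n}$ choices.

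Let $b$ be the rank of the rows of $S_{H,J}$ modulo the row space of $S_{J,J}$. Let $b'$ be the rank of the columns of $S_{J,H}$ modulo the column space of $S_{J,J}$. The Frobenius rank inequality gives $a+b+b'\le\rho$. We specify $S_{H,J}$ by choosing $b$ row indices, then these $b$ rows, and then the other rows, which lie in a known space of dimension at most $\rho$. Counting only the weight of the $b$ chosen rows, this block contributes a factor at most $n^b\kappa^{bn}p^{\rho\varepsilon n}$.

In the general model $S_{J,H}$ contributes the corresponding factor with $b'$, and $b+b'\le\tau(\rho)$. In the symmetric model $S_{J,H}$ is already determined, and $b=b'\le\tau(\rho)$. In both cases, summing over $b$ and $b'$ gives a total of at most
\[
\kappa^{\tau(\rho)n}p^{O(\beta\rho n+\rho\log n)},
\]
with an implied constant independent of $\varepsilon$. Since $\kappa<p$ and $\rho\le2\tau(\rho)$, it suffices to take $\varepsilon$ small.
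\end{proof}

\begin{lemma}\label{compare}
There is $c\in(0,1/10)$ such that for all $1\le d\le cn$ and all $T\in\F_p^{d\times d}$,
\[
\sum_Z\big|\P(\overline\M Z=ZT)-\nu_T(Z)\big|\le e^{-cn}\sum_Z\nu_T(Z).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S_Z\subseteq\mathcal M$ be the annihilator of $\{A\in\mathcal M:AZ=0\}$. It consists of the matrices $YZ^T$ in the general model and of the matrices $YZ^T+ZY^T$ in the symmetric model, where $Y\in\F_p^{n\times d}$. If no $A_0\in\mathcal M$ satisfies $A_0Z=ZT$, both probabilities are zero. Otherwise the indicator of $AZ=ZT$ is the mean of $\psi(\langle S,A-A_0\rangle)$ over $S\in\mathcal S_Z$. Thus $\nu_T(Z)=1/|\mathcal S_Z|$, and \eqref{decay} gives
\[
\big|\P(\overline\M Z=ZT)-\nu_T(Z)\big|\le\nu_T(Z)\sum_{0\ne S\in\mathcal S_Z}\theta^{w(S)}.
\]
The $S$ with more than $\varepsilon^2n^2/2$ nonzero entries contribute at most $p^{nd}\theta^{\varepsilon^2n^2/5}$ to the last sum. For small $c$ this is at most $e^{-cn}/2$.

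For the remaining $S$ we average over $Z$. Let $C$ be the column space of $Z$. If $S\in\mathcal S_Z$ has rank $\rho$, then its row space meets $C$ in dimension at least $\tau=\tau(\rho)$. This is clear in the general model. In the symmetric model the bilinear form $S$ vanishes on $C^\perp$. The image of $C^\perp$ in the nondegenerate space $\F_p^n/\ker S$ therefore has dimension at most $\rho/2$. Hence $C\cap\operatorname{im}S=(C^\perp+\ker S)^\perp$ has dimension at least $\rho/2$. In particular $\tau\le d$ and $\rho\le2d$.

Fix $S$ and $Z$, and let $g\in O_n(\F_p)$ be uniformly random. If $S\in\mathcal S_{gZ}$, then $g$ maps one of the at most $p^{d\tau}$ independent $\tau$-tuples in $C$ to one of the $p^{\rho\tau}$ tuples in the row space of $S$. By Witt's theorem and Lemma \ref{gram}, the orbit of an independent $\tau$-tuple has at least $\frac12p^{n\tau-\tau(\tau+1)/2}$ elements. Therefore
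\[
\P(S\in\mathcal S_{gZ})\le2p^{\tau(4d-n)}.
\]
We also have $\nu_T(gZ)=\nu_T(Z)$. By Lemma \ref{sparse}, the remaining $S$ thus contribute at most
\[
\sum_{\rho\ge1}2p^{\tau(\rho)(4d-\eta n)}\cdot\sum_Z\nu_T(Z)
\]
in total. For small $c$ the first factor is at most $e^{-cn}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Put $\Delta=N\log(2D)+\log|\mathcal F|+\log n$, $d_0=\lceil\sqrt{\Delta n}\,\rceil$ and $d_1=\lfloor cn/2\rfloor$. Then $\Delta=o(d_0)$ and $d_0=o(d_1)$. Let $\Lambda\subset\overline\F_p$ contain one root of each monic irreducible polynomial over $\F_p$ with degree in $[d_0,d_1]$.

For $\lambda\in\Lambda$ of degree $d$ put $q=q_\lambda=p^d$. A basis of $\F_q$ identifies vectors $z\in\F_q^n$ with matrices $Z\in\F_p^{n\times d}$. The equation $\overline\M z=\lambda z$ becomes $\overline\M Z=ZT_\lambda$, where the eigenvalues of $T_\lambda$ are the $d$ conjugates of $\lambda$. Over $\overline\F_p$, the columns of $Z$ span the same space as the $d$ conjugates of $z$. If $z$ is an eigenvector, these belong to distinct eigenvalues, so $Z$ has rank $d$. For the same reason, the solutions of rank $\deg\lambda+\deg\lambda'$ for $T_\lambda\oplus T_{\lambda'}$ correspond to the linearly independent pairs of eigenvectors for $\lambda$ and $\lambda'$. This includes the case $\lambda=\lambda'$.

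\emph{An eigenvalue of large degree.} Let $W_\lambda$ be the number of lines in $\ker(\overline\M-\lambda)\subseteq\F_{q_\lambda}^n$. Lemmas \ref{uniform} and \ref{compare} give, uniformly for distinct $\lambda,\lambda'\in\Lambda$,
\[
\E W_\lambda=\frac{1+o(1)}{q_\lambda-1},\qquad
\E W_\lambda W_{\lambda'}=\frac{1+o(1)}{(q_\lambda-1)(q_{\lambda'}-1)},\qquad
\E W_\lambda(W_\lambda-1)\le\frac{2q_\lambda}{(q_\lambda-1)^2}.
\]
The set $\Lambda$ has $(1+o(1))p^d/d$ elements of degree $d$. So $W=\sum_\lambda W_\lambda$ satisfies
\[
\E W=(1+o(1))\log(d_1/d_0)\to\infty,\qquad \E W^2\le(1+o(1))(\E W)^2+O(\E W).
\]
Hence $W>0$ with high probability. If $W_\lambda>1$, then $W_\lambda\ge q_\lambda+1$, which has probability $O(q_\lambda^{-3})$. The sum of these bounds over $\Lambda$ is $o(1)$. Thus with high probability some $\lambda\in\Lambda$ is an eigenvalue of $\overline\M$ with a one-dimensional eigenspace.

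\emph{Kronecker's substitution.} Let $P=p^\ell$ be the least power of $p$ exceeding $D$. Then $P\le pD$, so $N\ell=O(\Delta)$, and $N\ell<d_0$ for large $n$. Scale each $F\in\mathcal F$ to have coprime integer coefficients, so that its reduction $\overline F$ is nonzero. With powers of vectors taken coordinatewise, put
\[
F^*(x,y)=\overline F\big(x,y,\;x^P,y^P,\;\dots,\;x^{P^{N-1}},y^{P^{N-1}}\big).
\]
All exponents in $F$ are less than $P$, so distinct monomials remain distinct. Hence $F^*\neq0$. It is homogeneous in $y$ and has total degree at most $2P^N$.

Call an eigenpair $(\lambda,z)$ of $\overline\M$ with $\lambda\in\Lambda$ and $z\in\F_{q_\lambda}^n$ \emph{bad} if $F^*(\lambda,z)=0$ for some $F\in\mathcal F$. Fix the degree $d$, let $q=p^d$, and put $I_F=[n]$ in the general model. By the Schwartz--Zippel lemma, $F^*$ has at most $2P^Nq^{|I_F|}$ zeros in $\F_q\times\F_q^{I_F}$. By Lemma \ref{uniform}, the expected number of bad pairs of degree $d$ in the uniform model is at most $4|\mathcal F|P^N$. Applying Lemma \ref{compare} once for each $\lambda$, the expected number for $\overline\M$ is at most
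\[
4|\mathcal F|P^N+2qe^{-cn}.
\]
If $(\lambda,z)$ is bad, then so are the $q-1$ pairs obtained by scaling $z$. The probability that there is a bad pair of any degree is therefore
\[
O\big(|\mathcal F|P^Np^{-d_0}+ne^{-cn}\big)=o(1).
\]

\emph{Lifting.} With high probability we now have an eigenpair $(\lambda,z)$ with $\lambda\in\Lambda$ that is not bad and whose eigenspace is a line. Let $\mathcal O$ be a valuation ring of $\overline\Q$ above $p$, with residue field $\overline\F_p$. Since $N\ell<d_0$, the elements $\lambda^{P^{i-1}}$ for $i\in[N]$ are distinct roots of $\varphi_\M$ modulo $p$. They are the reductions of distinct eigenvalues $\lambda_1,\dots,\lambda_N$ of $\M$. Choose corresponding eigenvectors $u_i\in\mathcal O^n$, each with a unit entry. The reduction of $u_i$ is an eigenvector of $\overline\M$ for $\lambda^{P^{i-1}}$. By Frobenius, this eigenspace is the line spanned by $z^{P^{i-1}}$. By homogeneity, $F(\lambda_1,u_1,\dots,\lambda_N,u_N)$ reduces to a nonzero multiple of $F^*(\lambda,z)\ne0$. This proves the first assertion.

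If the Galois group is $N$-transitive, it maps this tuple to every other tuple of $N$ eigenpairs with distinct eigenvalues, up to scaling of the eigenvectors. Since $F$ has rational coefficients, the second assertion follows.
\end{proof}

\section{Consequences and applications}

We begin with the exact uncertainty principles.

\begin{proof}[Proof of Corollary \ref{exact}]
Let $S_0,\dots,S_k\subseteq[n]$ satisfy $\sum_i|S_i|\le km$. For $H\in\C^{m\times n}$, let $R(H)$ be the space of tuples $(c_0,\dots,c_k)$ with $\operatorname{supp}c_i\subseteq S_i$ and $H(c_i-c_0)=0$ for all $i$. Let $R_{ab}(H)$ be the subspace on which $c_a=c_b$. A complex vector space is not a finite union of proper subspaces. So $R(H)$ contains a tuple of distinct vectors if and only if $\dim R_{ab}(H)<\dim R(H)$ for all $a<b$.

Each of these spaces is the kernel of a matrix with $km$ rows whose entries are integer multiples of entries of $H$. For $R_{ab}$ we identify the unknowns $c_a(j)$ and $c_b(j)$, and delete them unless $j\in S_a\cap S_b$. Each row of such a matrix involves one row of $H$, and each column involves one column of $H$. Hence every minor is homogeneous of degree at most $k+1$ in each row and in each column of $H$, and it involves at most $km$ columns of $H$. For each matrix select a largest minor that is nonzero as a polynomial in $H$, the empty minor being $1$. If no selected minor vanishes at $H$, then all the dimensions are those for a generic matrix. By Theorem \ref{bgm} there is then no tuple of distinct vectors in $R(H)$.

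For the first inequality let $H$ consist of $m$ rows of $\bU$. The selected minors are polynomials in at most $km$ eigenvectors and $m$ coordinates. For the second let $H$ consist of $m$ rows of $\bU^{-1}$. These rows are eigenvectors of $\M^T$, which belongs to the same model and has the same characteristic polynomial. The minors now involve $m$ eigenvectors and at most $km$ coordinates.

In both cases the polynomials have type $(k_nm_n,k_n+1)$ for large $n$. There are at most $(2en/m)^{km}$ choices of $(S_i)$ and at most $(en/m)^m$ choices of rows. Over all $k\le k_n$ and $m\le m_n$ this gives $e^{o(n)}$ polynomials, and $k_nm_n\log(2k_n+2)=o(n)$. So Theorem \ref{generic} applies.

For equality, choose disjoint sets $S_i$ of size at most $m$ with $\sum_i|S_i|=km+1$. There are more unknowns than equations, so $R(H)$ contains a nonzero tuple. Any $m$ columns of $H$ are independent, so the common value $Hc_i$ is nonzero. The $c_i$ are then nonzero with disjoint supports, and hence distinct.
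\end{proof}

The last argument applies to every matrix without vanishing minors. If $s\le m<(1+1/k)s$ and $(k+1)s\le n$, it produces $k+1$ distinct $s$-sparse signals that agree on any $m$ given vertices. So the number of samples in Theorem \ref{higher} is optimal up to an additive $k+2$. We do not know whether, in characteristic zero, the bound $k(m-k-1)$ can always be improved to $km+1$.

The recovery method of \cite{EJK} uses samples of the form $(\M^tf)(v)$. In \cite[Section 3]{Emmrich} the resulting matrix is shown to have full rank when the sampled vertices are far apart. That condition rules out using several vertices in a graph of diameter two. For our random matrices no such condition is needed, and the times need not be consecutive.

\begin{corollary}
Let $m_n,t_n\ge1$ be integers with $m_n\log(nt_n)=o(n)$. In either model the following holds with high probability. If $\Gal(\varphi_\M)\ge A_n$, then the matrix
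\[
\big(\lambda_j^tu_j(v)\big)_{(v,t)\in[n]\times\{0,\dots,t_n\},\ j\in[n]}
\]
has no vanishing minor of size at most $m_n$. In particular, for $2s\le m_n$, every $s$-sparse signal $f$ is determined by any $2s$ of the samples $(\M^tf)(v)$ with $t\le t_n$.
\end{corollary}

\begin{proof}
For $m\le m_n$ distinct pairs $(v_i,t_i)$, the polynomial $\det(x_j^{t_i}y_j(v_i))_{i,j\le m}$ is nonzero, because its terms are distinct monomials. It has type $(m_n,t_n)$, and there are at most $(n(t_n+1)+1)^{m_n}$ such polynomials. Apply Theorem \ref{generic}. The last claim follows since $(\M^tf)(v)=\sum_j\lambda_j^tu_j(v)\hat f(j)$ and the difference of two $s$-sparse signals is $2s$-sparse.
\end{proof}

Theorem \ref{rank} also applies to samples without signs. The direct argument from nonvanishing minors needs $4s-1$ such samples. The Galois condition nearly halves this number.

\begin{corollary}
Let $\K\subseteq\R$ and let $\M\in\K^{n\times n}$ be symmetric with $\Gal(\varphi_\M)\ge A_n$. If $f_1,f_2\in\R^n$ are $s$-sparse and $|f_1(v)|=|f_2(v)|$ at $m\ge2s+7$ vertices, then $f_1=\pm f_2$.
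\end{corollary}

\begin{proof}
Suppose $f_1\ne\pm f_2$. Split the $m$ vertices into sets $W_+$ and $W_-$ with $f_1=\pm f_2$ on $W_\pm$. Let $V\subseteq\Omega^{n\times2}$ be defined by these $m$ equations. Let $B_j$ be spanned by the unit vectors $e_i$ for which $\hat f_i(j)\ne0$. Then $R(B)\ne0$. Take $X$ and $x$ from Theorem \ref{rank}. If $x=2$, then $-6\le e(X,B)\le(2n-m)-(2n-2s)$, so $m\le2s+6$.

Let $x=1$. After extension of scalars, $(f_1,f_2)\in R(B)\subseteq R(X)$. So no $X_j$ is spanned by $(1,1)$ or by $(1,-1)$, since otherwise all $X_j$ would be that same line. An element of $R(X)$ is therefore determined by the difference of its channels, and also by their sum. This gives $\dim R(X)\le n-\max(|W_+|,|W_-|)\le n-m/2$. One of the two coordinates is nonzero on every line $X_j$, so $X_j\subseteq B_j$ for at most $s$ frequencies. Thus $-2\le e(X,B)\le s-m/2$, so $m\le2s+4$. Both cases contradict $m\ge2s+7$.
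\end{proof}

\section{Laplacian matrices}

Let $\mathbf L$ be the Laplacian matrix of a connected graph on $n\ge2$ vertices with positive edge weights in a field $\K\subseteq\R$. Write $\varphi_{\mathbf L}(\lambda)=\lambda\,\xi(\lambda)$. The constant eigenvector costs one sample.

\begin{theorem}\label{laplace}
Suppose $\Gal(\xi)\ge A_{n-1}$. If distinct signals $f_0,\dots,f_k$ agree on $m\ge1$ vertices, then
\[
\sum_{i=0}^k\|\hat f_i\|_0\ge k(m-k-2).
\]
\end{theorem}

\begin{proof}
The signals of mean zero form a rational invariant subspace on which $\mathbf L$ has characteristic polynomial $\xi$. The projections of the $f_i$ to this subspace are distinct, since signals that agree at a vertex cannot differ by a nonzero constant. Fix one of the $m$ vertices, say $v_0$. The projections agree under the $m-1$ forms $f(v)-f(v_0)$, which are independent on the subspace. Apply Theorem \ref{higher}.
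\end{proof}

The hypothesis places no restriction on the shape of the graph.

\begin{lemma}\label{weights}
Let the edge weights $t_e$ of a connected graph be algebraically independent over $\Q$, and let $\K$ be the field they generate. Then $\Gal(\xi)=S_{n-1}$.
\end{lemma}

\begin{proof}
The Galois group of a separable specialization of $\xi$ embeds in $\Gal(\xi)$ as a permutation group. Setting the weights outside a spanning tree to zero, we may thus assume that the graph is a tree. Then $\xi=\det(\lambda-\operatorname{diag}(t_e)\Gamma)$, where $\Gamma$ is the Gram matrix of the oriented incidence vectors of the edges. It is invertible, with entries $2$ on the diagonal and $\pm1$ for adjacent edges.

Suppose that $\xi$ is a product of two factors that are monic of positive degree in $\lambda$. By Gauss's lemma they are polynomials in the $t_e$, and they are homogeneous because $\xi$ is. Since $\xi$ has degree one in each $t_e$, each weight occurs in exactly one factor. Each factor contains some weight, because $\xi(0)\ne0$. So there are adjacent edges $e,e'$ whose weights occur in different factors. Setting $\lambda=1$ and all other weights to zero would write $1-2t_e-2t_{e'}+3t_et_{e'}$ as a polynomial in $t_e$ times a polynomial in $t_{e'}$. This is impossible, so $\Gal(\xi)$ is transitive.

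We finish by induction, the case $n=2$ being trivial. Setting the weight of a leaf edge to zero turns $\xi$ into $\lambda\xi_0$, where $\xi_0$ belongs to the smaller tree. So $\Gal(\xi)$ contains a copy of $S_{n-2}$ fixing a point. Being transitive, it equals $S_{n-1}$.
\end{proof}

Theorem \ref{laplace} therefore holds on every connected graph for almost all positive real weights. By Hilbert's irreducibility theorem it also holds for a set of positive integer weights of density one.

We end with three examples.

\begin{example}\label{exfourier}
The Fourier matrix of prime order violates the conclusion of Theorem \ref{higher}. Let $p-1=dh$, let $H\le\F_p^\times$ have order $h$, and let $1\le a<d$. We use $H$-invariant signals, as in \cite{GKK}. For a union $A$ of $a$ cosets of $H$, let $E_A$ be the space of $H$-invariant signals with spectrum in $\{0\}\cup A$. It has dimension $a+1$, and its elements are $s$-sparse with $s=ah+1$.

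Let $W$ be a union of $a+1$ cosets. Since $|W|\ge s$, Theorem \ref{cheb} shows that restriction to $W$ is injective on $E_A$. It thus maps $E_A$ bijectively onto the $H$-invariant functions on $W$. The intersections $E_A\cap E_{A'}$ for $A\neq A'$ are proper subspaces, so a general $H$-invariant function on $W$ has $\binom da$ distinct $s$-sparse extensions.

Here $|W|=(1+1/a)(s-1)$. For fixed $a$ and $h$, the number of extensions grows like $p^a$ along the primes $p\equiv1\pmod h$. For large $h$, Theorem \ref{higher} would allow only $a+1$. The case $a=1$ is the example from the introduction.
\end{example}

\begin{example}
The second inequality of Corollary \ref{exact} does not follow from the Galois condition alone, even approximately. Let $\alpha$ be an algebraic number of degree $n\ge2s$ with Galois group $S_n$ and conjugates $\alpha_j$. By uniqueness of partial fractions, the numbers
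\[
\frac{\alpha^a}{\alpha^s+t},\qquad0\le a<s,\quad1\le t\le\lfloor n/s\rfloor,
\]
are linearly independent over $\Q$. Extend them to a basis $(z_v)$ of $\Q(\alpha)$, and let $\M$ be the matrix of multiplication by $\alpha$. Up to scaling, the rows of $\bU^{-1}$ are the conjugates of $(z_v)$.

Write $\prod_{j=1}^{2s-1}(x-\alpha_j)=e_0(x)-x^se_1(x)$ with $\deg e_i<s$. Let $f_t$ carry the coefficients of $e_0+te_1$ on the $s$ vertices belonging to $t$, and vanish elsewhere. These signals have disjoint supports and at most one of them is zero. For $j\le2s-1$ we have
\[
\hat f_t(j)=\frac{e_0(\alpha_j)+te_1(\alpha_j)}{\alpha_j^s+t}=e_1(\alpha_j).
\]
So $\lfloor n/s\rfloor$ distinct signals with supports of size at most $s$ agree on $2s-1$ frequencies.
\end{example}

\begin{example}\label{exrange}
Neither term in the hypothesis of Theorem \ref{generic} can be allowed to be a large multiple of $n$. Let all $n^2$ entries be independent and uniform on $\{1,\dots,K\}$ with $K=210$, so that $\Gal(\varphi_\M)\ge A_n$ with high probability. Every eigenpair is a zero of one of the $K^n$ polynomials $x_1y_1(1)-\sum_va_vy_1(v)$ with $a\in\{1,\dots,K\}^n$.

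Next let $D\ge n^2$ and $N\le n$. For large $n$ there are at least $D^{nN/5}$ monomials of degree $D$ in each of $y_1,\dots,y_N$. Vanishing at $N$ chosen eigenvectors of one matrix with simple spectrum imposes at most $n^N$ rational linear conditions on the coefficients. If $N\log D\ge Cn$ for a large constant $C$, then $D^{nN/5}>K^{n^2}n^N$. So a single polynomial of type $(N,D)$ vanishes at $N$ eigenvectors of every such matrix.
\end{example}

\end{document}
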